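# The Exact Step-Size Threshold for the Average of Two Generalized Equilibrium Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid projection algorithm of Kim, Cho, and Qin uses two generalized equilibrium problems in a Hilbert space only through an average $\gamma u+(1-\gamma)v$ of two steps. The step sizes must satisfy $r<2\alpha$ and $s<2\beta$, where $\alpha,\beta$ are the constants of inverse strong monotonicity. For constant $\gamma,r,s$, we determine how far this restriction can be relaxed. A deterministic method that sees only the average can converge strongly to the nearest common solution, for all consistent data, if and only if
$$\chi:=(1-\gamma)\frac r\alpha+\gamma\frac s\beta\le4 .$$
In $\ell^2$, the optimal worst-case number of evaluations needed to bring both residuals below a small $\varepsilon$ has order $\varepsilon^{-2}$ if $\chi<4$. It has order $\varepsilon^{-4}$, up to a power of $\log(1/\varepsilon)$, if $\chi=4$, and it is infinite if $\chi>4$. We also find the exact, smaller range of constant steps in which the original algorithm always converges.

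## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$, with fixed point set $F(S)$, is a $k$-strict pseudocontraction [1], where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$
A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
The generalized equilibrium problem for $A$ and $F:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
All bifunctions below satisfy the usual conditions, for $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

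Consider two problems $(F_1,A)$ and $(F_2,B)$, where $A$ is $\alpha$-inverse-strongly monotone and $B$ is $\beta$-inverse-strongly monotone. Fix $r,s>0$ and $\gamma\in(0,1)$. For $x\in C$, the steps $u=G_1x$ and $v=G_2x$ are the points of $C$ determined by
$$
\begin{aligned}
F_1(u,y)+\langle Ax,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle&\ge0,\quad\forall y\in C,\\
F_2(v,y)+\langle Bx,y-v\rangle+\tfrac1s\langle y-v,v-x\rangle&\ge0,\quad\forall y\in C.
\end{aligned}\tag{1.1}
$$
We write
$$W=\gamma G_1+(1-\gamma)G_2,\qquad E=I-W,\qquad \Omega=\mathrm{EP}(F_1,A)\cap\mathrm{EP}(F_2,B),$$
$$\rho=r/\alpha,\qquad\sigma=s/\beta,\qquad\chi=(1-\gamma)\rho+\gamma\sigma .$$
In $\chi$, each step size carries the weight of the *other* problem.

In 2010, Kim, Cho, and Qin [2] applied the shrinking projection method of Takahashi et al. [3] to these problems. For constant weights and steps, their main result reads as follows.

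**Theorem KCQ.** *Let $S:C\to C$ be a $k$-strict pseudocontraction with $\mathcal F:=\Omega\cap F(S)\ne\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\sup\alpha_n<1$, $\beta_n\ge k$, and $\sup\beta_n<1$. Starting from $x_1\in C$ and $C_1=C$, put*
$$
\begin{gathered}
z_n=Wx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)\big(\beta_nz_n+(1-\beta_n)Sz_n\big),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .
\end{gathered}\tag{$\Upsilon$}
$$
*If $\rho<2$ and $\sigma<2$, then $\{x_n\}$ converges strongly to $P_{\mathcal F}x_1$.*

The equilibrium problems enter $(\Upsilon)$ only through $W$. We therefore ask which step sizes are possible for any algorithm with this information. A **$W$-method** is a deterministic algorithm that knows $C,x_1,\gamma,\rho,\sigma$ and learns about $F_1,F_2,A,B$ only by evaluating $W$ at adaptively chosen points of $C$. Its memory and other computations are unrestricted. When $S$ is present, the method also knows $k$ and may evaluate $S$.

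The closest earlier results concern conically averaged mappings. The calculus of Giselsson and Moursi [4] and Bartz et al. [5] shows that, for $\rho,\sigma<4$, an underrelaxation of $W$ is nonexpansive. Halpern's iteration [6] then gives $\|Ex_n\|=O(1/n)$ [7]. The same rate is known for Lipschitz operators on the whole space that are monotone [8] or cohypomonotone, meaning that
$$\langle Ex-Ey,x-y\rangle\ge-\tau\|Ex-Ey\|^2 .$$
With $L$ the Lipschitz constant, Lee and Kim [9] require $\tau L<1/2$, and Alacaoglu et al. [10] reach $\tau L<1$ with a logarithmic loss.

We show that the threshold for $W$-methods is $\chi=4$, and we determine their complexity exponent below and at the threshold. If $\gamma$ is close to $1$, the admissible region contains arbitrarily large values of $\rho$. When $\chi=4$ and $\rho\neq\sigma$, no cohypomonotonicity modulus is valid for all data (Remark 2.6), so the results above do not apply.

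Several of our tools have known origins. The description of operator classes by planar sets follows [4, 11]. The shift and rotation argument in the lower bound goes back to Nemirovsky [12]; see also [13]. Lemma 1.5 is a parameter continuation in the spirit of Gaponenko [14]. Lemma 1.6 combines the anchoring potential of [8, 9] with a relative error test in the spirit of [15], and applies it recursively.

We begin with some known facts.

**Lemma 1.1.** *Let $F$ satisfy (A1)–(A4), let $A$ be inverse-strongly monotone, and let $r>0$.*

(a) (See [16, 17].) *For $x\in H$, there is a unique $z=T_rx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, $\|T_rx-T_ry\|^2\le\langle T_rx-T_ry,x-y\rangle$ for $x,y\in H$.*

(b) (See [2].) *The fixed point set of $G=T_r(I-rA)$ is the closed convex set $\mathrm{EP}(F,A)$. If $y_n\in C$, $y_n\rightharpoonup y$, and $y_n-Gy_n\to0$, then $y\in\mathrm{EP}(F,A)$.*

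(c) (See [1].) *If $S$ is a $k$-strict pseudocontraction and $t\in[k,1)$, then $tI+(1-t)S$ is nonexpansive and has the same fixed points as $S$.*

The second assertion of (b) is proved in [2, (2.44)–(2.52)], where no upper bound on $r$ is used.

From now on, $X\lesssim Y$ means $X\le cY$ for a constant $c$ depending only on $\gamma,\rho,\sigma$. Put
$$\kappa_1=\frac{4-\rho}{4\gamma},\qquad\kappa_2=\frac{4-\sigma}{4(1-\gamma)},\qquad\text{so that}\qquad\kappa_1+\kappa_2=\frac{4-\chi}{4\gamma(1-\gamma)}.\tag{1.2}$$
Call a triple of vectors $(x,u,v)$ *admissible* if
$$2\|u\|^2+(\rho-2)\langle x,u\rangle\le\rho\|x\|\|u\|,\qquad2\|v\|^2+(\sigma-2)\langle x,v\rangle\le\sigma\|x\|\|v\|.\tag{1.3}$$
For such a triple, write
$$e_1=\gamma(x-u),\quad e_2=(1-\gamma)(x-v),\quad e=e_1+e_2,\quad R=\|x-u\|+\|x-v\|,$$
$$Q=\frac{\gamma\rho}4(\|x\|-\|u\|)^2+\frac{(1-\gamma)\sigma}4(\|x\|-\|v\|)^2 .$$

**Lemma 1.2.** *For $y,y'\in C$, the triple $(y-y',\,G_1y-G_1y',\,G_2y-G_2y')$ is admissible, with $e=Ey-Ey'$. Every admissible triple satisfies $\|u\|+\|v\|\lesssim\|x\|$ and*
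$$\langle e,x\rangle\ge\kappa_1\|e_1\|^2+\kappa_2\|e_2\|^2+Q.\tag{1.4}$$

*Proof.* Put $x=y-y'$, $u=G_1y-G_1y'$, and $g=r(Ay-Ay')$. Inverse strong monotonicity says that $\|g-\frac\rho2x\|\le\frac\rho2\|x\|$. By Lemma 1.1(a),
$$\|u\|^2\le\langle u,x-g\rangle\le\Big(1-\frac\rho2\Big)\langle u,x\rangle+\frac\rho2\|u\|\|x\|.$$
This is the first inequality in (1.3), and the second is proved in the same way.

The first inequality in (1.3) implies $\|u\|\le\max\{1,\rho-1\}\|x\|$. Expanding the squares shows that it is equivalent to
$$\langle x-u,x\rangle\ge\Big(1-\frac\rho4\Big)\|x-u\|^2+\frac\rho4(\|x\|-\|u\|)^2 .$$
The corresponding statements hold for $v$. Averaging with weights $\gamma$ and $1-\gamma$ gives (1.4). □

The next lemma supplies all of our examples. Let
$$\Lambda_\rho=\{z\in\mathbb C:2|z|^2+(\rho-2)\operatorname{Re}z\le\rho|z|\}.$$
This set contains the disc $|z-\frac12|\le\frac12$, on which $|z|^2\le\operatorname{Re}z$. We regard complex $L^2$ spaces, including $\mathbb C$ itself, as real Hilbert spaces.

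**Lemma 1.3.** (a) *Let $C=H=L^2(\mu;\mathbb C)$ and $p\in H$. Let $z_1,z_2$ be measurable functions, bounded away from zero, with values in $\Lambda_\rho$ and $\Lambda_\sigma$, respectively. Then there are data $F_1,F_2,A,B$ for which*
$$G_jx=p+z_j(x-p),\quad j=1,2.$$

(b) *There is a real function*
$$\Psi(t_1,t_2)=-\kappa_1t_1^2-\kappa_2t_2^2+O(t_1^4+t_2^4)\tag{1.5}$$
*with the following property. If $\xi,t_1,t_2\in\mathbb R$ are sufficiently close to $0$ and $\xi\le\Psi(t_1,t_2)$, then*
$$1+\xi+i(t_1+t_2)=\gamma z_1+(1-\gamma)z_2$$
*for some $z_1\in\Lambda_\rho$ and $z_2\in\Lambda_\sigma$ with $|z_1|,|z_2|\ge\frac12$ and $|1-z_2|\ge|t_2|$. These numbers depend continuously on $(\xi,t_1,t_2)$.*

*Proof.* (a) Define the bounded functions
$$g=\frac\rho2\Big(1-\frac{z_1}{|z_1|}\Big),\qquad m=\frac{1-g}{z_1}-1 .$$
Then $\operatorname{Re}g=|g|^2/\rho$, and
$$\operatorname{Re}m=\frac{(1-\rho/2)\operatorname{Re}z_1+(\rho/2)|z_1|}{|z_1|^2}-1\ge0 .$$
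Hence $Ax=r^{-1}g\,(x-p)$ is $\alpha$-inverse-strongly monotone, and $F_1(x,y)=r^{-1}\langle m\,(x-p),y-x\rangle$ satisfies (A1)–(A4). For these data, (1.1) becomes $(1+m)(u-p)=(1-g)(x-p)$, as required. The second problem is constructed in the same way.

(b) At $z=1+\xi+iy$, the expression $2|z|^2+(\rho-2)\operatorname{Re}z-\rho|z|$ is analytic in $(\xi,y^2)$ near $(0,0)$. It vanishes there and has linear part $2\xi+(2-\rho/2)y^2$. By the implicit function theorem, $\Lambda_\rho$ is given near $1$ by $\xi\le\varphi_\rho(y)$, where
$$\varphi_\rho(y)=(\rho/4-1)y^2+O(y^4).$$
Take
$$\Psi(t_1,t_2)=\gamma\varphi_\rho\Big(\frac{t_1}\gamma\Big)+(1-\gamma)\varphi_\sigma\Big(\frac{t_2}{1-\gamma}\Big),\qquad z_2=1+\varphi_\sigma\Big(\frac{t_2}{1-\gamma}\Big)+\frac{it_2}{1-\gamma},$$
and define $z_1$ by the required identity. Then $z_1$ is close to $1$, its imaginary part is $t_1/\gamma$, and $\xi\le\Psi(t_1,t_2)$ says that $\operatorname{Re}z_1-1\le\varphi_\rho(t_1/\gamma)$. □

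For the rest of this section, assume $\chi\le4$. Put $\nu=2$ if $\chi<4$, and $\nu=4$ if $\chi=4$.

**Lemma 1.4.** *There are constants $\tau_0>0$, $K\ge0$, and $M\ge1$, depending only on $\gamma,\rho,\sigma$, such that every admissible triple satisfies*

(a) $R^\nu\lesssim\|e\|\,\|x\|^{\nu-1}$;

(b) $\langle e,x\rangle\ge-\tau\|e\|^2-K\tau^{-2}\|x\|^2$ *for all* $\tau\ge\tau_0$;

(c) $\|x\|\le M\|x+ae\|$ *for all* $a\ge0$.

*One can take $K=0$ if $\chi<4$ or $\rho=\sigma=4$.*

*Proof.* If $x=0$, the whole triple vanishes. We may therefore assume $\|x\|=1$, so that $\|e\|\le R\lesssim1$. Since $\|e_2\|^2-\|e_1\|^2=\langle e,e_2-e_1\rangle$, inequality (1.4) gives
$$\langle e,x\rangle\ge(\kappa_1+\kappa_2)\|e_1\|^2+Q-|\kappa_2|\,\|e\|R.\tag{1.6}$$

If $\chi<4$, then $\kappa_1+\kappa_2>0$, and hence $R^2\lesssim(\kappa_1+\kappa_2)\|e_1\|^2+\|e\|^2$.

If $\chi=4$, we use the identity
$$\gamma\|x-u\|^2+(1-\gamma)\|x-v\|^2=\gamma(\|u\|^2-1)+(1-\gamma)(\|v\|^2-1)+2\langle e,x\rangle .$$
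It gives $R^2\lesssim\sqrt Q+\|e\|$, and hence $R^4\lesssim Q+\|e\|^2$.

In both cases, (1.6) and $\|e\|\le R$ yield constants $c_1,c_2>0$ with
$$\langle e,x\rangle\ge c_1R^\nu-c_2\|e\|R .$$
Part (a) follows because $R\lesssim1$. By Young's inequality,
$$\langle e,x\rangle\ge-\tau\|e\|^2+\Big(c_1R^\nu-\frac{c_2^2}{4\tau}R^2\Big).$$
For $\nu=2$, the bracket is nonnegative when $\tau$ is large. For $\nu=4$, it is at least $-c_2^4/(64c_1\tau^2)$. This proves (b). If $\rho=\sigma=4$, then (1.4) gives $\langle e,x\rangle\ge0$ directly.

Put
$$a_0=\max\{4,\ 8\tau_0,\ (128K)^2\},\tag{1.7}$$
and note that $a_0\ge256K$. For $a\ge a_0$, part (b) with $\tau=a/4$ gives
$$\|x+ae\|^2\ge\Big(1-\frac{a_0}{2a}\Big)\|x\|^2+\frac{a^2}2\|e\|^2.\tag{1.8}$$
This proves (c) for $a\ge a_0$.

For $a\in[0,a_0]$, we may place the triple in $\mathbb R^3$, where the admissible triples with $\|x\|=1$ form a compact set. It therefore suffices to exclude $x+ae=0$. If this equality held, then $t=a/(1+a)$ would lie in $(0,1)$, and $x=\gamma tu+(1-\gamma)tv$. The triple $(x,tu,tv)$ is admissible and its vector $e$ is zero. By (a), $tu=x$. Substituting $u=x/t$ in (1.3) gives $t\ge1$, a contradiction. □

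For $a>0$ and $w\in C$, let $J_aw$ denote the solution $x\in C$ of
$$x+aEx=w .$$
By Lemma 1.4(c), there is at most one solution, and $J_a$ is $M$-Lipschitz on its domain.

An **$a$-solver of cost $n$** is a procedure which, for all data and all $w,y_0\in C$, uses at most $n$ evaluations of $W$ to produce $y\in C$ and $Ey$ with
$$\|y+aEy-w\|\le\frac1{16M}\|y_0-J_aw\|.\tag{1.9}$$
By Lemma 1.4(c), the output also satisfies
$$\|y-J_aw\|\le\frac1{16}\|y_0-J_aw\|.\tag{1.10}$$

**Lemma 1.5.** *For every $a>0$, the mapping $J_a$ is defined on all of $C$, and an $a$-solver exists. For fixed $\gamma,\rho,\sigma$, the costs are bounded when $a$ ranges over a bounded set.*

*Proof.* Call $a$ *reachable* if $J_a$ is defined on $C$ and a fixed number of evaluations suffices to pass from any $y_0\in C$ to a point of $C$ at most half as far from $J_aw$.

Let $L=\max\{1,\rho-1,\sigma-1\}$, which is a Lipschitz constant of $W$. If $a\le1/(2L)$, then $x\mapsto(w+aWx)/(1+a)$ is a $\frac12$-contraction of $C$ with fixed point $J_aw$. Such an $a$ is therefore reachable.

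Suppose that $a$ is reachable and $a<b\le a(1+\frac1{4M})$. The mapping
$$\Phi(x)=J_a\Big(\frac abw+\Big(1-\frac ab\Big)x\Big)$$
is a $\frac14$-contraction of $C$, and its fixed point $x^*$ satisfies $x^*+bEx^*=w$. Starting from $y_0$, apply the procedure for $a$ three times with target $\Phi(y_0)$. The resulting point $y$ satisfies
$$\|y-x^*\|\le\tfrac18\|y_0-\Phi(y_0)\|+\|\Phi(y_0)-x^*\|\le\big(\tfrac5{32}+\tfrac14\big)\|y_0-x^*\|\le\tfrac12\|y_0-x^*\|.$$
Thus $b$ is reachable.

Every parameter in a bounded set is reached in a bounded number of these extensions. Since $I+aE$ is $(1+a+aL)$-Lipschitz, a bounded number of halvings gives (1.9). □

Continuation alone is too expensive for large parameters. The next lemma makes the cost almost linear by passing from $a$ to $a^{3/2}$ in one stage.

**Lemma 1.6.** *There is $\ell\ge0$, depending only on $\gamma,\rho,\sigma$, such that every $b\ge2a_0$ has a $b$-solver of cost $\lesssim b(\log b)^\ell$. If $K=0$, one can take $\ell=0$.*

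*Proof.* Suppose that
$$a\ge a_0,\qquad b\ge2a,\qquad128Kb\le a^2.\tag{1.11}$$
We first show that a $b$-solver can be built from at most $33Mb/a$ calls to an $a$-solver.

Fix $w,y_0\in C$, and put
$$f(x)=Ex+\frac{x-w}b,\qquad\lambda=\frac{ab}{b-a}\in[a,2a].$$
The zero of $f$ is $x^*=J_bw$. For $y,y'\in C$, write $x=y-y'$, $e=Ey-Ey'$, and $g=f(y)-f(y')$. Lemma 1.4(b) with $\tau=a/8$, together with $\|e\|^2\le2\|g\|^2+2\|x\|^2/b^2$, gives
$$\langle g,x\rangle\ge-\frac a4\|g\|^2+\Big(\frac1b-\frac{64K}{a^2}-\frac a{4b^2}\Big)\|x\|^2 .$$
The last coefficient is nonnegative by (1.11). Therefore
$$\langle f(y)-f(y'),y-y'\rangle\ge-\frac\lambda4\|f(y)-f(y')\|^2.\tag{1.12}$$

We construct $y_1,y_2,\ldots\in C$. Write $g_j=f(y_j)$ and $h_j=jg_j$, so that $h_0=0$. Given $y_j$, put
$$m_j=\frac{y_0+jy_j}{j+1},\qquad w_j=\frac a\lambda m_j+\frac abw .$$
Since $a/\lambda+a/b=1$, we have $w_j\in C$, and
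$$y+\lambda f(y)-m_j=\frac\lambda a\,(y+aEy-w_j),\quad\forall y\in C.\tag{1.13}$$
Let $y_{j+1}$ be the output of the $a$-solver for $w_j$, started at $P_C\big(m_j-\lambda h_j/(j+1)\big)$.

We estimate the error $d_j=y_{j+1}+\lambda g_{j+1}-m_j$. Let $y^*=J_aw_j$. By (1.13), $y^*+\lambda f(y^*)=m_j$. Hence the starting point lies within
$$\delta:=\lambda\Big\|f(y^*)-\frac{h_j}{j+1}\Big\|$$
of $y^*$. By (1.9), (1.10), and (1.13),
$$\|d_j\|\le\delta/8,\qquad\|y_{j+1}-y^*\|\le\delta/16 .$$
It follows that $\lambda\|g_{j+1}-f(y^*)\|=\|d_j-(y_{j+1}-y^*)\|\le\delta/2$. Thus $\delta\le2\lambda\|g_{j+1}-h_j/(j+1)\|$, and
$$(j+1)\|d_j\|\le\frac\lambda4\|h_{j+1}-h_j\|.\tag{1.14}$$

Now define
$$V_j=\frac\lambda2\|h_j\|^2+\frac\lambda4j\|g_j\|^2+\langle h_j,y_j-y_0\rangle .$$
The definition of $d_j$ gives $(j+1)y_{j+1}=y_0+jy_j-\lambda h_{j+1}+(j+1)d_j$. Consequently,
$$
\begin{aligned}
j(j+1)\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle={}&\langle h_j,y_j-y_0\rangle-\langle h_{j+1},y_{j+1}-y_0\rangle\\
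&+\langle h_{j+1}-h_j,(j+1)d_j-\lambda h_{j+1}\rangle .
\end{aligned}
$$
We also have
$$j(j+1)\|g_{j+1}-g_j\|^2=\|h_{j+1}-h_j\|^2-(j+1)\|g_{j+1}\|^2+j\|g_j\|^2,$$
$$2\langle h_{j+1}-h_j,h_{j+1}\rangle=\|h_{j+1}\|^2-\|h_j\|^2+\|h_{j+1}-h_j\|^2 .$$
Apply (1.12) to $y_{j+1},y_j$, multiply by $j(j+1)$, and insert these three identities. By (1.14),
$$V_{j+1}-V_j\le(j+1)\langle h_{j+1}-h_j,d_j\rangle-\frac\lambda4\|h_{j+1}-h_j\|^2\le0 .$$
Hence $V_j\le V_0=0$.

Applied to $y_j,x^*$, inequality (1.12) gives $\langle h_j,y_j-x^*\rangle\ge-\frac\lambda4j\|g_j\|^2$. Together with $V_j\le0$, this yields $\frac\lambda2\|h_j\|^2\le\langle h_j,y_0-x^*\rangle$. Therefore, for $j\ge1$,
$$\|y_j+bEy_j-w\|=b\|g_j\|\le\frac{2b}{aj}\|y_0-x^*\| .$$
Taking $j=\lceil32Mb/a\rceil\le33Mb/a$ gives the required $b$-solver.

If $K=0$, apply this construction once with $a=a_0$, using Lemma 1.5. In general, (1.7) shows that (1.11) holds for every pair $(a,a^{3/2})$ with $a\ge a_0$. Starting from $b$, take powers $2/3$ until the result lies in $[a_0,a_0^{3/2})$, and use Lemma 1.5 there. This takes $m\lesssim\log\log b$ stages. The ratios of consecutive parameters telescope, so the total cost is $\lesssim(33M)^mb\lesssim b(\log b)^\ell$ for a suitable $\ell$. □

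## 2. Main Results

We measure accuracy by the residuals of the two problems:
$$R(x)=\|x-G_1x\|+\|x-G_2x\| .$$
This function vanishes exactly on $\Omega$. Given $\varepsilon,D>0$, let $N(\varepsilon,D)$ be the least $N$ for which some $W$-method, using at most $N$ evaluations, returns $x\in C$ with $R(x)\le\varepsilon$ for all data in $H=\ell^2$ with $\operatorname{dist}(x_1,\Omega)\le D$. If there is no such $N$, put $N(\varepsilon,D)=\infty$.

**Theorem 2.1.** *Fix $\gamma\in(0,1)$ and $\alpha,\beta,r,s>0$. There are $\varepsilon_0>0$ and $\ell\ge0$, depending only on $\gamma,\rho,\sigma$, such that the following statements hold for $0<\varepsilon\le\varepsilon_0D$.*

(a) *If $\chi<4$, then*
$$(D/\varepsilon)^2\lesssim N(\varepsilon,D)\lesssim(D/\varepsilon)^2 .$$

(b) *If $\chi=4$, then*
$$(D/\varepsilon)^4\lesssim N(\varepsilon,D)\lesssim(D/\varepsilon)^4\log^\ell(D/\varepsilon).$$
*If $\rho=\sigma=4$, the logarithmic factor can be omitted.*

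(c) *If $\chi>4$, then $N(\varepsilon,D)=\infty$.*

*The upper bounds hold in every real Hilbert space. The lower bounds hold already when $C=H$ and $G_1,G_2$ are affine.*

*Proof.* We first prove the upper bounds. Take $p\in\Omega$ with $\|x_1-p\|\le D$. Run the $b$-solver of Lemma 1.6 with $w=y_0=x_1$, and let $y$ be its output.

Since $J_bp=p$, we have $\|x_1-J_bx_1\|\le(M+1)D$. By (1.9), $\|y+bEy-p\|\le2D$. Lemma 1.4(c) then gives
$$\|y-p\|\le2MD,\qquad\|Ey\|\le4MD/b .$$
By Lemma 1.4(a), applied to the triple generated by $y$ and $p$,
$$R(y)^\nu\lesssim D^\nu/b .$$
It suffices to take $b$ equal to a large constant multiple of $(D/\varepsilon)^\nu$. Lemma 1.6 gives the stated costs.

Next, we prove the lower bounds in (a) and (b). If $\chi=4$, then $\kappa_2=-\kappa_1$. In that case we may assume $\kappa_1\le0$, after interchanging the two problems and their weights.

There is a constant $c>0$ such that, for all small $\eta>0$,
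$$\Psi(y+t,-t)\ge-c\eta^\nu\qquad\text{whenever }|t|=\eta,\ |y|\le\eta,\ ty\ge0 .\tag{2.1}$$
For $\nu=2$, this is immediate from (1.5). For $\nu=4$, the quadratic part of $\Psi(y+t,-t)$ is $-\kappa_1\big((y+t)^2-t^2\big)\ge0$, and the remainder is $O(\eta^4)$.

Identify $H$ with the real Hilbert space $L^2(\mathbb T;\mathbb C)$, where $\mathbb T$ is the unit circle with normalized arc length. Take $C=H$ and $x_1=0$. For small $\eta$ and $\zeta\in\mathbb T$, put
$$\theta=1-2c\eta^\nu\in(0,1),\qquad z(\zeta)=\frac{1+\theta\zeta}2,\qquad p(\zeta)=\frac{D\sqrt{1-\theta^2}}{1-\theta\zeta}.$$
We split $z=\gamma z_1+(1-\gamma)z_2$ pointwise as follows.

- Where $|1-z|\ge\eta$, put $z_1=z_2=z$. This value lies in $\Lambda_\rho\cap\Lambda_\sigma$ and has modulus at least $(1-\theta)/2$.
- Elsewhere, write $z=1+\xi+iy$. Then $|\xi|,|y|<\eta$ and $\xi\le-c\eta^\nu$. Put $t=\eta$ if $y\ge0$, and $t=-\eta$ otherwise. By (2.1), Lemma 1.3(b) applies with $t_1=y+t$ and $t_2=-t$.

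The functions $z_1,z_2$ are measurable and bounded away from zero, and $|1-z_2|\ge\eta$ everywhere. Lemma 1.3(a) gives data with $\Omega=\{p\}$ and
$$R(x)\ge\eta\|x-p\|,\qquad Wx=\frac{1+\theta\zeta}2\,x+\frac D2\sqrt{1-\theta^2}.\tag{2.2}$$
Let $H_j$ be the real span of $1,\zeta,\ldots,\zeta^{j-1}$, with $H_0=\{0\}$. By (2.2) and the geometric series for $p$,
$$W(H_j)\subset H_{j+1},\qquad\operatorname{dist}(p,H_j)=D\theta^j.\tag{2.3}$$
In particular, $\|p\|=D$.

Transporting the data by an orthogonal operator $O$ preserves all hypotheses, and replaces $W$ and $p$ by $OWO^{-1}$ and $Op$. Consider a $W$-method with queries $q_1,\ldots,q_N$ and output $q_{N+1}$. We construct orthogonal operators $O_0=I,O_1,\ldots,O_{N+1}$ such that, on the data transported by $O_j$, the points $q_1,\ldots,q_j$ lie in $O_jH_{2j-1}$. For $j=0$ this condition is empty.

Suppose that $O_j$ has been chosen. By (2.3), the first $j$ queries and answers depend only on the restriction of $O_j$ to $H_{2j}$. They determine $q_{j+1}$. Composing $O_j$ with a suitable reflection if necessary, we obtain $O_{j+1}$ which agrees with $O_j$ on $H_{2j}$ and for which the component of $q_{j+1}$ orthogonal to $O_jH_{2j}$ is a real multiple of $O_{j+1}\zeta^{2j}$. This completes the induction.

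On the data transported by $O_{N+1}$, relations (2.2) and (2.3) give
$$R(q_{N+1})\ge\eta D\theta^{2N+1}\ge\eta D\big(1-2c(2N+1)\eta^\nu\big).$$
Take $\eta=2\varepsilon/D$. If $R(q_{N+1})\le\varepsilon$, then $2N+1\ge1/(4c\eta^\nu)$. For small $\varepsilon_0$, this gives $(D/\varepsilon)^\nu\lesssim N$.

Finally, let $\chi>4$. By (1.2) and (1.5), we can fix a small $\eta>0$ with $\Psi(\eta,-\eta)\ge0$. Lemma 1.3(b), with $\xi=0$, gives constants $z_1,z_2$ with
$$\gamma z_1+(1-\gamma)z_2=1,\qquad|1-z_2|\ge\eta .$$
Thus, for every $p\in H$, Lemma 1.3(a) gives data with
$$W=I,\qquad\Omega=\{p\},\qquad R(x)\ge\eta\|x-p\|.\tag{2.4}$$
The output of a $W$-method is then independent of $p$. With $x_1=0$ and two opposite choices of $p$ of norm $D$, one of the two residuals is at least $\eta D$. This proves (c) for $\varepsilon_0<\eta$. □

We now restore the strict pseudocontraction and determine when the conclusion of Theorem KCQ can be attained by some method.

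**Theorem 2.2.** *Fix $\gamma\in(0,1)$ and $\alpha,\beta,r,s>0$.*

(a) *If $\chi\le4$, there is a $W$-method which, for every $k$-strict pseudocontraction $S:C\to C$ and all data with $\mathcal F=\Omega\cap F(S)\neq\emptyset$, generates a sequence converging strongly to $P_{\mathcal F}x_1$. Each term requires finitely many evaluations.*

(b) *If $\chi>4$, there is no such method, even for $C=H=\mathbb R^2$ and $S=I$.*

*Proof.* Example (2.4) can be realized in $H=\mathbb C$. The sequence generated by a $W$-method is independent of $p$, which proves (b).

For (a), put $T=\frac{1+k}2I+\frac{1-k}2S$. By Lemma 1.1(c), $T$ is firmly nonexpansive and $F(T)=F(S)$. Let $b_n=a_0n^2$. Given $x_n\in C$, repeat a $b_n$-solver for $w=x_n$, each time starting from its last output, until it returns $y_n\in C$ with
$$\|w_n-x_n\|\le n^{-2},\qquad\text{where }w_n=y_n+b_nEy_n .$$
By (1.9) and (1.10), this takes finitely many repetitions. Define
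$$x_{n+1}=\frac{x_1+nTy_n}{n+1}.\tag{2.5}$$

Let $p=P_{\mathcal F}x_1$. By (1.8),
$$\|w_n-p\|^2\ge\Big(1-\frac1{2n^2}\Big)\|y_n-p\|^2+\frac12\|w_n-y_n\|^2.\tag{2.6}$$
In particular, $\|y_n-p\|\le(1+n^{-2})(\|x_n-p\|+n^{-2})$. The numbers $\mu_n=\max\{1,\|x_1-p\|,\|x_n-p\|\}$ therefore satisfy $\mu_{n+1}\le(1+n^{-2})^2\mu_n$. Hence $\{x_n\}$ and $\{y_n\}$ are bounded.

Put $\omega_n=\frac12\|w_n-y_n\|^2+\|y_n-Ty_n\|^2$. Firm nonexpansiveness and (2.6) give
$$\|Ty_n-p\|^2\le\|x_n-p\|^2-\omega_n+O(n^{-2}).$$
Expanding $(n+1)^2\|x_{n+1}-p\|^2$ by (2.5) and dividing by $n$, we obtain
$$(n+1)\|x_{n+1}-p\|^2\le n\|x_n-p\|^2+\xi_n+O(n^{-1}),\tag{2.7}$$
where $\xi_n=2\langle x_1-p,Ty_n-p\rangle-n\omega_n$.

We claim that $\limsup\xi_n\le0$. Otherwise, along a subsequence, $\xi_n\ge\delta>0$ and $y_n\rightharpoonup q$. Boundedness forces $\omega_n\to0$ along this subsequence. Thus $Ey_n\to0$ and $y_n-Ty_n\to0$, and Lemma 1.4(a) gives $R(y_n)\to0$. By Lemma 1.1(b) and the demiclosedness principle for the nonexpansive mapping $T$, we have $q\in\mathcal F$. Since $Ty_n\rightharpoonup q$,
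$$\delta\le2\langle x_1-p,q-p\rangle\le0,$$
a contradiction.

Summing (2.7) and dividing by the number of terms now shows that $x_n\to p$. □

For the unmodified algorithm $(\Upsilon)$, the exact range is smaller. The nonexpansiveness of $W$ in this range also follows from [4, 5].

**Theorem 2.3.** *Fix $\gamma\in(0,1)$ and $\alpha,\beta,r,s>0$. The algorithm $(\Upsilon)$ is well defined and converges strongly to $P_{\mathcal F}x_1$, for all Hilbert spaces, data, and sequences $\{\alpha_n\},\{\beta_n\}$ as in Theorem KCQ, if and only if*
$$\rho,\sigma<4,\qquad\frac\gamma{4-\rho}+\frac{1-\gamma}{4-\sigma}\le\frac12,\qquad(\rho,\sigma)\ne(2,2).\tag{2.8}$$

*Proof.* The first two conditions in (2.8) say that $\kappa_1,\kappa_2>0$ and $\kappa_1^{-1}+\kappa_2^{-1}\le2$. By the Cauchy–Schwarz inequality and its equality case, they are equivalent to
$$(t_1+t_2)^2\le2(\kappa_1t_1^2+\kappa_2t_2^2),\quad\forall t_1,t_2\in\mathbb R.\tag{2.9}$$

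Assume (2.8). By (1.4) and (2.9), every admissible triple satisfies
$$\|\gamma u+(1-\gamma)v\|^2=\|x-e\|^2\le\|x\|^2-2Q.\tag{2.10}$$
Thus $W$ is nonexpansive. By Lemma 1.1(c), each closed convex set $C_n$ contains $\mathcal F$, so the iterates are well defined. For $m>n$, the projection inequality gives
$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2 .$$
Since $\|x_n-x_1\|\le\operatorname{dist}(x_1,\mathcal F)$, the sequence converges to a point $\bar x$ with $\|\bar x-x_1\|\le\operatorname{dist}(x_1,\mathcal F)$. It remains to show that $\bar x\in\mathcal F$.

From $x_{n+1}\in C_{n+1}$ we get $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. Since $\sup\alpha_n<1$, any cluster point $t\in[k,1)$ of $\{\beta_n\}$ satisfies
$$\bar x=\big(tI+(1-t)S\big)W\bar x.\tag{2.11}$$
Take $p\in\mathcal F$ and consider $(x,u,v)=(\bar x-p,G_1\bar x-p,G_2\bar x-p)$. By (2.11), $\|x\|\le\|\gamma u+(1-\gamma)v\|$. Then (2.10) gives $Q=0$ and
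$$\|u\|=\|v\|=\|\gamma u+(1-\gamma)v\|=\|x\| .$$
By strict convexity, $u=v$. Condition (2.8) forces one of $\rho,\sigma$, say $\rho$, to be less than $2$. With $\|u\|=\|x\|$, inequality (1.3) then gives $\langle x,u\rangle\ge\|x\|^2$, so $u=v=x$. Hence $\bar x\in\Omega$, and (2.11) gives $S\bar x=\bar x$.

Conversely, suppose that (2.9) fails for some pair. Scale that pair to be small, and put $z=1+\Psi(t_1,t_2)+i(t_1+t_2)$. Then
$$|z|^2=1+(t_1+t_2)^2-2(\kappa_1t_1^2+\kappa_2t_2^2)+O(t_1^4+t_2^4)>1 .$$
Lemma 1.3 gives data on $\mathbb C$ with $Wx=zx$ and $\Omega=\{0\}$. Take $S=I$, $x_1\neq0$, and a small constant sequence $\{\alpha_n\}$. Then $|y_1|>|x_1|$. The closed set $C_2$ contains all later iterates but excludes $0$, so convergence to $0$ is impossible.

If $\rho=\sigma=2$, Lemma 1.3(a) allows $G_1=G_2=-I$. The mapping $S=-3I$ is a $\frac12$-strict pseudocontraction. With $\beta_n=\frac12$ we get $y_n=x_n$, so the sequence stays at any chosen $x_1\ne0$, although $\mathcal F=\{0\}$. □

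Theorems 2.1 and 2.2 also apply to the setting of [2, Theorem 2.7], where the steps are required to satisfy $r<1-k_\alpha$ and $s<1-k_\beta$.

**Corollary 2.4.** *Restrict the data to $A=I-T_A$ and $B=I-T_B$, where $T_A,T_B:C\to C$ are strict pseudocontractions with fixed constants $k_\alpha,k_\beta$. Then Theorems 2.1 and 2.2 hold for this class with $\rho=2r/(1-k_\alpha)$ and $\sigma=2s/(1-k_\beta)$. In particular, a $W$-method converging strongly to $P_{\mathcal F}x_1$ for all consistent data in this class exists if and only if*
$$\frac{(1-\gamma)r}{1-k_\alpha}+\frac{\gamma s}{1-k_\beta}\le2 .$$

*Proof.* Expanding the defining inequality shows that $T_A$ is a $k_\alpha$-strict pseudocontraction exactly when $I-T_A$ is $\frac{1-k_\alpha}2$-inverse-strongly monotone. The same holds for $T_B$. Our counterexamples have $C=H$, so they belong to this class. □

**Remark 2.5.** For $\gamma=\frac12$, Theorem KCQ covers the square $\rho,\sigma<2$. As $\sigma\downarrow0$, the largest value of $\rho$ allowed in $(\Upsilon)$ tends to $8/3$. General $W$-methods work exactly in the triangle $\rho+\sigma\le8$. An explicit instance of (2.4) outside this triangle is given by $\rho=\sigma=\frac92$ and $z_{1,2}=1\pm\frac34i$.

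**Remark 2.6.** Let $\chi=4$ and $\rho\ne\sigma$, say with $\kappa_1<0$. Apply Lemma 1.3 with $t_1=t+t^{5/2}$, $t_2=-t$, and $\xi=\Psi(t_1,t_2)$. We obtain $Ex=(1-z)x$ on $\mathbb C$, where, as $t\downarrow0$,
$$\operatorname{Re}(1-z)\sim2\kappa_1t^{7/2},\qquad|1-z|^2\sim t^5 .$$
Their ratio tends to $-\infty$. Hence no cohypomonotonicity modulus is valid for all data, and the term $K\tau^{-2}\|x\|^2$ in Lemma 1.4(b) cannot be dropped. We do not know whether the logarithmic factor in Theorem 2.1(b) is needed in this case.
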